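# LOWER BOUNDS FOR GENERATING UNIFORM POINTS ON THE LOWER-DIMENSIONAL FACES OF BOUNDED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

Shake-and-bake algorithms sample the boundary of a polytope by intersecting it with lines. We show that, for fixed $k\ge2$, sampling the faces of codimension $k$ of a polytope with $m$ facets takes $m^{\lfloor k/2\rfloor-o(1)}$ such intersections in the worst case. This holds even for well-rounded polytopes of dimension $O(\log m)$, and for these the exponent is attained. When the inequalities are given explicitly, time $m^{\Omega(k)}$ is necessary under the randomized exponential time hypothesis. For simple polytopes, time $m^{k/8+O(1)}$ suffices, up to factors polynomial in the dimension, the coefficient length and the inverse accuracy.

---

In this paper, we ask how far the shake-and-bake approach of Boender et al. (1991) can be carried. Hit-and-run (Smith 1984) generates asymptotically uniform points in a polytope $S\subset\mathbb R^d$, and shake-and-bake does so on the union of its facets. Both use the $m$ constraints in only one way: they intersect $S$ with a line and read off the hit points and the constraints binding there. The natural next targets are the ridges and, in general, the faces of dimension $d-k$.

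For $k=0$ and $k=1$, well-rounded polytopes can be sampled with a number of intersections that is polynomial in $d$ and independent of $m$ (see Lovász and Vempala 2006 and Narayanan and Niyogi 2008). For shake-and-bake itself, Dieker and Vempala (2015) proved rapid mixing on convex bodies of bounded curvature.

We prove that the boundary is the last case in which the number of intersections can be polynomial in $d$. For fixed $k\ge2$, every algorithm built from line intersections needs $m^{\lfloor k/2\rfloor-o(1)}$ of them on some well-rounded polytope of dimension $\Theta(\log m)$. The bound is unconditional, and it applies whether or not the algorithm is a Markov chain. A slicing algorithm shows that the exponent is exact.

An algorithm might do better by inspecting the inequalities themselves, and for simple polytopes and large $k$ it can. Listing the faces gives the exponent $k+O(1)$, and we reduce this to $k/8+O(1)$. Under the randomized exponential time hypothesis, however, the exponent must still grow linearly in $k$.

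The closest earlier hardness results known to us concern the random generation and approximate counting of vertices when the dimension is part of the input (Khachiyan 2001; see also Guo and Jerrum 2023). Our bounds concern a fixed codimension, where the problem is polynomial and the issue is the exponent. Rejection sampling from random slices was used for algebraic manifolds by Breiding and Marigliano (2020). Other borrowed ideas are credited where they are used.

Section 1 describes the model and the slicing algorithm. Section 2 proves the matching lower bound. Section 3 treats explicitly given constraints.

## 1. A SLICING ALGORITHM

### 1.1. Introduction

Let $S\subset\mathbb R^d$ be a bounded, full-dimensional polyhedron defined by at most $m$ nonredundant inequalities $a_i'w\le b_i$. It is *simple* if the normals of the constraints binding at any point of $S$ are linearly independent.

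For $1\le k\le d$, let $\partial_kS$ be the union of the faces of dimension $d-k$. Let $\pi_k$ be the probability distribution on $\partial_kS$ proportional to $(d-k)$-dimensional volume. Thus, $\pi_1$ is the target of shake-and-bake, and $\pi_d$ is uniform on the vertices. Throughout,
$$r=\lfloor k/2\rfloor ,$$
$B$ is the unit ball centered at the origin, and $B_j$ is the volume of the $j$-dimensional unit ball. The *error* of an algorithm is the total variation distance between its output distribution and its target. Implied constants may depend on $k$.

A *line query* specifies a point $x$ and a vector $v\ne0$. The answer is the interval $\{\lambda:x+\lambda v\in S\}$. If the interval is nonempty, the answer also contains a constraint that determines each of its ends, with ties broken by the lexicographic order of the unit normals. This information is obtained from the ratios $(b_i-a_i'x)/a_i'v$ computed in a shake-and-bake iteration.

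In Sections 1 and 2, an algorithm knows $d$, $m$ and a number $R$ with
$$B\subseteq S\subseteq RB. \tag{1}$$
It learns about $S$ only through line queries. All other computation is free.

### 1.2. The Algorithm

Let $n(Q)$ denote the number of vertices of a polytope $Q$. By the upper bound theorem (McMullen 1970), a $k$-dimensional polytope with at most $m$ facets has at most $V:=2m^r$ vertices. Put $S^+=(1+1/d)S$. By (1), this set contains $S+d^{-1}B$.

*Step 0.* Start a list of inequalities with those of the cube $[-R,R]^d$.

*Step 1.* Draw $x$ uniformly from $S^+$, and draw an independent, uniformly distributed $k$-dimensional subspace $E$.

*Step 2.* Determine the slice $Q=S\cap(x+E)$.

*Step 3.* If $Q$ is empty, or if $x$ is farther than $1/d$ from the lexicographically first vertex of $Q$, return to Step 1.

*Step 4.* With probability $n(Q)/V$, output a uniformly chosen vertex of $Q$. Otherwise, return to Step 1.

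For $k=1$, Step 2 is a single query. For $k\ge2$ we probe an outer approximation, in the manner of Dobkin, Edelsbrunner and Yap (1986). Let $O$ be the part of $x+E$ satisfying the listed inequalities. While $O$ has an unconfirmed vertex $p$, query a line through $0$ and $p$. If $p\in S$, confirm it; it is then a vertex of $Q$. Otherwise, the answer supplies a constraint violated by $p$, which we add to the list. At termination, $O=Q$.

The list is kept from one trial to the next. Hence, at most $m$ queries in the whole run add a constraint, and each trial makes at most $n(Q)$ other queries in Step 2.

### 1.3. Computational Efficiency

We use the following result of Lovász and Vempala (2006). Under (1), hit-and-run started at the origin is within total variation distance $\gamma$ of uniform after $O(d^3R^2\log(R/\gamma))$ steps, for $\gamma\le 1/2$. Each step is one line query.

**Theorem 1.** *Fix $k\ge1$. Under (1), for $0<\epsilon<1/2$, a point can be generated from $\pi_k$ with error at most $\epsilon$ using an expected number*
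$$O\big(m^{r}(dR)^{k+3}\log(mdR/\epsilon)\big)$$
*of line queries.*

**Proof.** Suppose first that Step 1 is exact. Almost every $k$-flat misses the faces of dimension less than $d-k$ and is transversal to those of dimension $d-k$. For such a flat, the vertices of $Q$ are exactly its points in $\partial_kS$.

If the flat meets $S$, the $k$-dimensional ball tested in Step 3 lies in $S^+$. Therefore, one trial outputs a point of a Borel set $A\subseteq\partial_kS$ with probability
$$\frac{B_kd^{-k}}{V\operatorname{vol}_d(S^+)}\int\!\!\int_{E^\perp}\#\big(A\cap(y+E)\big)\,dy\,dE .$$
When $A$ lies in one face, the inner integral is the volume of its projection on $E^\perp$. By rotation invariance, its average is $\operatorname{vol}_{d-k}(A)$ times a constant depending only on $d$ and $k$. This is Crofton's formula, and it shows that the output has distribution $\pi_k$.

Every slice of $S^+$ has volume at most $B_k(2R)^k$. A trial therefore succeeds with probability at least
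$$\frac{\mathbb E\,n(Q)}{V(2dR)^k}.$$
Moreover, $\mathbb E\,n(Q)\ge\Pr\{x\in S\}\ge1/e$. Thus, the expected number of trials is at most $eV(2dR)^k$. By Wald's identity, the expected number of confirming queries is at most $V(2dR)^k$. The $m$ remaining queries occur only for $k\ge2$, when $m\le V$.

Now stop after $T=\lceil eV(2dR)^k\log(2/\epsilon)\rceil$ trials, which causes error at most $\epsilon/2$. Implement Step 1 by independent runs of hit-and-run with $\gamma=\epsilon/(2T^2V)$. The exact and implemented runs can be coupled to agree except with probability $T\gamma\le\epsilon/2$. On the exceptional event there are at most $T$ trials and $TV$ confirming queries, so each expected count increases by at most one. Multiplying the number of trials by the cost of hit-and-run gives the bound. ∎

## 2. THE LOWER BOUND FOR LINE QUERIES

A line crosses the boundary only twice, but a $k$-flat can cross $\partial_kS$ about $m^r$ times. We use this to place almost all of $\pi_k$ in a cap that lines rarely hit.

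**Theorem 2.** *Fix $k\ge2$ and $0<\epsilon<1$. There is a constant $R$ such that, for every sufficiently large $m$, the following holds in some dimension $d=\Theta(\log m)$. Consider the simple polytopes in $\mathbb R^d$ that have at most $m$ facets and satisfy (1). If a randomized algorithm makes at most $m^{r-\epsilon}$ line queries in expectation on each of them, then on one of them its error in generating $\pi_k$ is $1-o(1)$ as $m\to\infty$.*

For these polytopes and fixed error, Theorem 1 uses $m^r(\log m)^{O(k)}$ queries. The exponent $r$ is therefore exact.

Two lemmas precede the proof. The first gives a polytope with few facets that behaves enough like a ball to conceal a cap.

**Lemma 1.** *Fix $0<\eta<1/20$ and an integer $q\ge1$. For $d=qb$, there is a simple polytope $S_0\subset\mathbb R^d$ with at most $q(9/\eta)^b$ facets such that*
$$\frac1{2\sqrt q}B\subseteq S_0\subseteq B .$$
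*If $\theta$ is uniform on the unit sphere, then $(1-\eta)\theta$ is interior to $S_0$ with probability tending to one as $b\to\infty$.*

**Proof.** Take an $\eta/4$-net of the unit sphere of $\mathbb R^b$ with at most $(1+8/\eta)^b$ points. For each net point $u$, impose $u'x\le c_u$, where $c_u\in[1-\eta/2,1-\eta/4]$. For generic $c_u$, the resulting polytope $P$ is simple. It contains the ball of radius $1-\eta/2$. It lies in the unit ball, because every $x$ satisfies $u'x\ge(1-\eta/4)\|x\|$ for some net point $u$.

Let $S_0=q^{-1/2}P^q$. The inclusions and the facet count follow. Each of the $q$ blocks of $\theta$ has squared norm converging in probability to $1/q$. Since $1-\eta<1-\eta/2$, this gives the last assertion. ∎

The second lemma gives an almost flat cut with many vertices.

**Lemma 2.** *For $k\ge2$, $n\ge3k$ and $\eta>0$, there is a simple unbounded polyhedron $G\subset\mathbb R^k$ with at most $n$ facets and at least $\frac12\lfloor n/k\rfloor^r$ vertices. All its vertices have norm at most $\eta$, and*
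$$G\supseteq\{z:\|z\|\le2,\ z_1\le-\eta\}.$$

**Proof.** Take a product of $r$ polygons with $\lfloor n/k\rfloor$ sides each, together with a segment if $k$ is odd. Write it as $\{z:g_i'z\le1\}$, in coordinates for which at least half of the vertices have $z_1>0$. Apply the projective map
$$z\mapsto(h,w)=(-1/z_1,\ z_2/z_1,\ldots,z_k/z_1)$$
to the part with $z_1>0$. The constraints become
$$h\le-g_i'(1,w).$$
These inequalities imply $h<0$, since the original polytope is bounded. They therefore describe the image exactly. It is a simple polyhedron with the required numbers of facets and vertices.

Contract the $w$-coordinates until all vertices have $\|w\|\le\eta/2$. Then contract $h$ until all vertices have $|h|\le\eta/2$ and all right-hand sides are at least $-\eta$ on $\|w\|\le2$. ∎

**Proof of Theorem 2.** Put
$$\alpha=\sqrt3/2,\qquad \beta=\sqrt{(1-\eta)^2-(1/2+4\eta)^2}.$$
Since $\beta\to\alpha$ as $\eta\to0$, we can choose first $\eta<1/20$ and then $q$ so that
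$$\beta\ge\alpha^{(r-\epsilon/4)/(r-\epsilon/2)},\qquad (9/\eta)^{k/q}\le\alpha^{-\epsilon/(8r)}.$$
Let $d$ be the least multiple of $q$ with $\alpha^d\le m^{-r+\epsilon/2}$. Let $m_0$ be the number of facets of the polytope $S_0$ of Lemma 1. With constants depending on $k$ and $\epsilon$, we have
$$\alpha^d=\Theta(m^{-r+\epsilon/2}),\qquad \beta^d=\Omega(m^{-r+\epsilon/4}),\qquad m_0^k=O(m^{\epsilon/8}). \tag{2}$$

Take $G$ from Lemma 2 with $n=\lfloor m/2\rfloor$. Let $U$ be a uniformly random orthogonal matrix. Independently, let $\tau$ be uniform in the ball of radius $\eta$ in $\mathbb R^k$. Define
$$C=\big(G+(1/2+2\eta)e_1+\tau\big)\times\mathbb R^{d-k},\qquad S=S_0\cap UC,$$
and put
$$u=Ue_1,\qquad H=\{x\in B:u'x\ge1/2\}.$$

By Lemma 2, $S$ and $S_0$ coincide on the half-space $u'x\le1/2$. Both have at most $m$ facets when $m$ is large. After a dilation by $2\sqrt q$, which we suppress, both satisfy (1) with $R=2\sqrt q$.

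The polytope $S$ is almost surely simple. Indeed, a linear dependence among binding normals must involve constraints of both $S_0$ and $UC$. It then imposes a nontrivial affine equation on $\tau$, and there are only finitely many sets of constraints.

We next show that $H$ carries almost all of $\pi_k$. Each vertex $p$ of the translate of $G$ has $p_1\ge1/2$ and $\|p\|\le1/2+4\eta$. Hence, the face $\{p\}\times\mathbb R^{d-k}$ of $C$ meets $(1-\eta)B$ in a ball of radius at least $\beta$. The union $D$ of these disjoint balls satisfies
$$\operatorname{vol}_{d-k}(D)=\Omega(m^r\beta^{d-k}B_{d-k})=\Omega(m^{\epsilon/4}B_{d-k}).$$
By Lemma 1 and convexity, $Ux$ is interior to $S_0$ with probability $1-o(1)$, uniformly over $x\in D$. By Markov's inequality, with probability $1-o(1)$ at least half of $UD$ is interior to $S_0$. That part lies in $H\cap\partial_kS$.

Outside $H$, the set $\partial_kS$ is contained in $\partial_kS_0$. The latter consists of at most $m_0^k$ faces, each of volume at most $B_{d-k}$. By (2), with probability $1-o(1)$,
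$$\pi_k(H)\ge1-O(m^{-\epsilon/8}). \tag{3}$$

It remains to show that the algorithm misses $H$. For every fixed point $x$,
$$\Pr\{x\in H\}\le\alpha^d. \tag{4}$$
It suffices to check this for $\|x\|=1$. In that case, the cone from the origin over the spherical cap $\{u:u'x\ge1/2\}$ lies in the ball of radius $\alpha$ centered at $x/2$. Comparing volumes gives (4).

Run the algorithm on $S_0$. Its output and the end points of the chords returned by its queries are independent of $(U,\tau)$. By (2) and (4), the probability that any of them lies in $H$ is at most
$$(2m^{r-\epsilon}+1)\alpha^d=O(m^{-\epsilon/2}).$$
Suppose that none does. Then each returned chord lies in the open half-space $u'x<1/2$, where $S$ and $S_0$ coincide. Also, a line that misses $S_0$ misses $S$. With the same random choices, the algorithm therefore receives the same answers on $S$ and gives the same output.

Thus, averaged over $(U,\tau)$, the output on $S$ lies in $H$ with probability $o(1)$. By Markov's inequality, we can fix $(U,\tau)$ so that this probability is $o(1)$, the polytope $S$ is simple, and (3) holds. The error on this polytope is $1-o(1)$. ∎

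In particular, on the ridges of these polytopes, any analogue of shake-and-bake needs exponentially many hit point computations as a function of $d$.

## 3. EXPLICITLY GIVEN CONSTRAINTS

We now give the algorithm the inequalities, with rational coefficients of at most $L$ bits each. The task, called *face selection*, is to name a face of codimension $k$ with probability proportional to its volume. A point from $\pi_k$ yields such a face through its binding constraints. Conversely, a nearly uniform point in a given face can be generated in polynomial time (Dyer, Frieze and Kannan 1991).

### 3.1. A Lower Bound

We assume the randomized exponential time hypothesis. By Impagliazzo, Paturi and Zane (2001), it implies that, for some $c_0>0$, no bounded-error algorithm decides 3-colorability of graphs on $\nu$ nodes in time $O(2^{c_0\nu})$.

**Theorem 3.** *Under this hypothesis, there are constants $c>0$ and $k_0$ with the following property. For any fixed $d\ge k\ge k_0$, no randomized algorithm performs face selection on simple polytopes with error at most $1/2$ in time $m^{ck}$ times a polynomial in $L$.*

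We encode a clique problem by polygons in orthogonal planes, as Knauer, König and Werner (2015) did for norm maximization. We also replace each solution by many copies, following Jerrum, Valiant and Vazirani (1986). The difficulty is that partial solutions are copied too, and may outnumber the full ones. We prevent this by spreading the data over the values of a polynomial and of its square, a device familiar from secret sharing (Ben-Or, Goldwasser and Wigderson 1988).

**Lemma 3.** *Fix $t\ge2$. From a graph on $N$ nodes one can construct, in randomized time $O(N^{12})$, a system of $O(N^{11})$ inequalities in $\mathbb R^{8t}$ with $O(\log N)$-bit coefficients. If the graph has a $t$-clique, then with probability $1-o(1)$ the system defines a full-dimensional simple polytope. At all but a fraction $o(1)$ of its vertices, rounding $t$ specified coordinates gives a $t$-clique. Here $N\to\infty$, and constants depend on $t$.*

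**Proof.** Label the nodes $1,\ldots,N$. A polynomial of degree less than $t$ whose values at $1,\ldots,t$ are node labels takes integer values at $1,\ldots,4t$. These values are bounded in absolute value by an integer $A=O(N)$.

Let $P$ be the polygon with vertices $(y,y^2)$, where
$$y=a+jN^{-14},\qquad a=-A,\ldots,A,\qquad j=0,\ldots,N^{10}-1 .$$
Call an edge *short* if its ends have the same $a$. There are $O(N^{11})$ short edges and $O(N)$ other edges.

Use variables $y_\ell,z_\ell$ for $1\le\ell\le4t$, and let $\Delta$ denote the forward difference in $\ell$. Impose the following conditions.

a. $(y_\ell,z_\ell)\in P$ for all $\ell$.

b. $|\Delta^ty_\ell|\le N^{-2}$ and $|\Delta^{2t-1}z_\ell|\le N^{-2}$, wherever these differences are defined.

c. $3/4\le y_i\le N+1/4$ for $i\le t$.

d. For $i<j\le t$, and all nodes $a,b$ that are equal or nonadjacent,
$$(z_i-2ay_i+a^2)+(z_j-2by_j+b^2)\ge1/2 .$$

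Let $M$ be the number of inequalities. Loosen each inequality in b–d by an independent amount, chosen uniformly from an equally spaced grid of at least $N(M+1)^{8t+1}$ points in $[0,N^{-2}]$. This needs $O(\log N)$ bits per inequality.

Since $P^{4t}$ is simple, a minimal dependent set of binding constraints must include a loosened one. Such a set can bind only if the loosening amounts satisfy a nontrivial affine equation. There are at most $(M+1)^{8t+1}$ such sets. Hence, except with probability $1/N$, no dependent set binds.

Suppose that $a_1,\ldots,a_t$ is a clique, and let $\varphi$ be the polynomial of degree less than $t$ with $\varphi(i)=a_i$. Consider the points
$$y_\ell=\varphi(\ell)+j_\ell N^{-14},\qquad z_\ell=y_\ell^2,\qquad 0\le j_\ell<N^{10}.$$
They satisfy b for large $N$, because $y_\ell=\varphi(\ell)+O(N^{-4})$ and $z_\ell=\varphi(\ell)^2+O(N^{-3})$. They satisfy c, and the left-hand side of d is at least $(1-N^{-4})^2$. They are vertices of $P^{4t}$, and hence of our polytope. Their convex hull is a product of polygons. The polytope is therefore full-dimensional and has at least $N^{40t}$ vertices.

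Call a vertex *good* if at least $2t-1$ of its pairs $(y_\ell,z_\ell)$ lie on short edges. Any vertex is determined by its binding short edges together with at most $8t$ of the $O(N^2)$ other inequalities. A pair on a short edge binds either one short edge or two adjacent ones. Thus, the number of vertices that are not good is
$$O\big(N^{11(2t-2)}N^{16t}\big)=o(N^{40t}).$$

Finally, consider a good vertex. Let $\varphi$ now interpolate $y_1,\ldots,y_t$ with degree less than $t$. Let $\psi$ interpolate $z_1,\ldots,z_{2t-1}$ with degree at most $2t-2$. By b and induction on $\ell$,
$$y_\ell=\varphi(\ell)+O(N^{-2}),\qquad z_\ell=\psi(\ell)+O(N^{-2}).$$
Since $y_\ell=O(N)$, it follows that
$$z_\ell-y_\ell^2=(\psi-\varphi^2)(\ell)+O(1/N).$$
On a short edge, $0\le z-y^2\le N^{-28}$. The polynomial $\psi-\varphi^2$ has degree at most $2t-2$ and is thus $O(1/N)$ at $2t-1$ of the points $1,\ldots,4t$. By interpolation it is $O(1/N)$ at all of them. Hence,
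$$0\le z_\ell-y_\ell^2=O(1/N)\qquad\text{for every }\ell. \tag{5}$$

If $(y,z)\in P$ and $y$ lies between consecutive vertex abscissas $y^-$ and $y^+$, then $z-y^2\ge(y-y^-)(y^+-y)$. For large $N$, this exceeds $1/100$ whenever $y$ is farther than $1/8$ from every integer. By (5) and c, each $y_i$ with $i\le t$ is therefore within $1/8$ of a node label $a_i$.

If two of these nodes were equal or nonadjacent, the corresponding left-hand side of d would be at most $2/64+O(1/N)$, a contradiction. So they form a clique. ∎

**Proof of Theorem 3.** Put $t=\lfloor k/8\rfloor$. Divide the $\nu$ nodes of a 3-coloring instance into $t$ nearly equal groups. Form a graph whose nodes are the proper colorings of single groups, and join compatible colorings of different groups. Pad it with isolated nodes to $N=t3^{\lceil\nu/t\rceil}$ nodes. It has a $t$-clique exactly when the instance is 3-colorable.

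Take the product of the polytope of Lemma 3 with $[0,1]^{k-8t}$, obtaining $Q\subset\mathbb R^k$. Let $S=Q\times[0,D]^{d-k}$. Each vertex of $Q$ gives a face of $S$ of codimension $k$ and volume $D^{d-k}$. The other faces of that codimension have total volume at most $D^{d-k-1}$ times a fixed power of $N$. They are negligible when $D$ is a sufficiently large power of $N$, and we still have $L=O(\log N)$.

Remove redundant inequalities by linear programming. Run the supposed algorithm for its allotted time, and check whether its output yields a clique. If a clique exists, we find one with probability at least $1/2-o(1)$. Otherwise, we never find one.

Since $k\le16t$, a constant number of repetitions decides 3-colorability in time $O(N^{176ct+c_1})$, where $c_1$ is an absolute constant. This is $O(3^{(176c+c_1/t)\nu})$, which contradicts the hypothesis when $c$ is small and $k_0$ is large. ∎

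### 3.2. An Algorithm With a Smaller Exponent

The exponent of Theorem 2 does not carry over to explicit input.

**Theorem 4.** *Fix $k\ge2$. On simple polytopes, face selection with error at most $\epsilon\in(0,1/2)$ can be performed in time $m^{k/8+c_2}$ times a polynomial in $d$, $L$ and $1/\epsilon$. The constant $c_2$ is absolute, while the polynomial may depend on $k$.*

We first prove a combinatorial lemma. Its separation of heavy and light sets is in the spirit of sublinear clique counting (Eden, Ron and Seshadhri 2020).

**Lemma 4.** *Fix $r\ge1$. Let $\mathcal D$ be a nonempty family of subsets of $\{1,\ldots,m\}$, each of size at most $r$, that is closed under taking subsets. For $0<\epsilon<1/2$, with $O(m^{r/4+2}\epsilon^{-5})$ membership tests and operations, one can draw a uniform member of $\mathcal D$ with error at most $\epsilon$. At the same cost, one can estimate $|\mathcal D|$ within a factor $1\pm\epsilon$ with probability at least $1-\epsilon$.*

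**Proof.** Write $T=|\mathcal D|$ and $\mathcal D(J)=\{I\in\mathcal D:I\supseteq J\}$. Put
$$\Lambda=\big\lceil (r+1)!\,2^r(m+1)^{r/4}/\epsilon\big\rceil .$$
Call $J\in\mathcal D$ *light* if $|\mathcal D(J)|\le\Lambda$, and *heavy* otherwise. Since $\sum_J|\mathcal D(J)|\le2^rT$, the number $h$ of heavy sets is at most $2^rT/\Lambda$.

Let $M_j$ be the number of subsets of $\{1,\ldots,m\}$ of size at most $j$, so that $M_0=1$ and $M_j\le(m+1)M_{j-1}$. Let $T_j$ count the members of $\mathcal D$ that have a light subset of size at most $j$. We claim that, for $1\le j\le r$,
$$T\le M_j\quad\Longrightarrow\quad T_j\ge(1-\epsilon)T. \tag{6}$$

An uncounted member of size at most $j$ is itself heavy. There are at most $h\le\epsilon T/(r+1)$ of these.

For $j<i\le r$, list the uncounted members of size $i$ as ordered $i$-tuples. Each projection of this set of tuples on $j$ coordinates has at most $j!\,h$ elements. Shearer's projection inequality (Chung et al. 1986) says that a set of $i$-tuples whose $j$-coordinate projections all have size at most $s$ has size at most $s^{i/j}$. The number of these members is therefore at most
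$$(j!\,h)^{r/j}\le T\left(\frac{r!\,2^r\,T^{1-j/r}}{\Lambda}\right)^{r/j}\le\frac{\epsilon T}{r+1},$$
because $T^{1-j/r}\le(m+1)^{j(1-j/r)}\le(m+1)^{r/4}$. Summing over $i$ proves (6).

A *$j$-trial* consists of the following steps.

*Step 1.* Draw $J$ uniformly from the $M_j$ sets of size at most $j$. Fail unless $J$ is a light member of $\mathcal D$.

*Step 2.* With probability $|\mathcal D(J)|/\Lambda$, choose $I$ uniformly from $\mathcal D(J)$. Otherwise, fail.

*Step 3.* Count the light subsets of $I$ of size at most $j$. Output $I$ with probability equal to the reciprocal of this number.

Each of the $T_j$ counted members is output with probability exactly $1/(M_j\Lambda)$.

We can list $\mathcal D(J)$ by adding elements in increasing order. This takes at most $m$ tests per member, and we stop if $\Lambda+1$ members are found. If $T\le M_j$, then $\mathbb E|\mathcal D(J)|\le2^r$, so Step 1 has expected cost $O(m)$. Step 3 costs $O(m\Lambda)$ and is reached with probability at most $2^r/\Lambda$. A trial thus has expected cost $O(m)$.

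To choose $j$, start at $j=r$, where $T\le M_j$. While $j>1$, use $O(m\Lambda\log(1/\epsilon))$ trials to select a true statement from
$$T_j\le M_{j-1}/2,\qquad T_j\ge M_{j-1}/4 .$$
Chernoff's bound makes all these selections correct with probability at least $1-\epsilon$. In the first case, (6) gives $T\le M_{j-1}$, and we decrease $j$. In the second case, we stop. If we reach $j=1$, the second statement holds by (6).

For the final $j$, a trial succeeds with probability at least $1/(4(m+1)\Lambda)$. By (6), a successful output is within $\epsilon$ of uniform. A further $O(m\Lambda\epsilon^{-2}\log(1/\epsilon))$ trials estimate $T_j$, and hence $T$, with relative error $O(\epsilon)$. Finally, abort if the work exceeds $1/\epsilon$ times the bound on its expectation. Markov's inequality and a constant rescaling of $\epsilon$ complete the proof. ∎

**Proof of Theorem 4.** For a set $I$ of constraints, let $F_I$ be the face of $S$, possibly empty, on which they all bind. Since $S$ is simple, the faces of codimension $k$ are the nonempty $F_K$ with $|K|=k$.

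For a set $E$ of $k$ coordinates, let $\rho_E$ be the projection that deletes them, and put
$$w_E(I)=\operatorname{vol}_{d-k}(\rho_EF_I).$$
These weights do not increase when $I$ grows.

For almost every $y\in\rho_ES$, the fiber $Q_y=S\cap\rho_E^{-1}(y)$ is a simple $k$-dimensional polytope. Its vertices correspond to the sets $K$ of size $k$ with $y\in\rho_EF_K$. Every set of constraints that binds somewhere on $Q_y$ is contained in such a $K$. Integration over $y$ gives
$$\sum_{|I|\le r}w_E(I)\le2^k\sum_{|K|=k}w_E(K). \tag{7}$$

We use an observation of Seidel (1995). At a vertex of $Q_y$, at least $\lceil k/2\rceil$ edges go lexicographically up, or at least that many go down. The vertex is therefore the first or the last point of $Q_y\cap F_I$ for some $I$ with $|I|\le r$.

Let $Z=\sum_E\sum_{|I|\le r}w_E(I)$, and consider the following trial.

*Step 1.* Draw $(E,I)$, with $|I|\le r$, with probability $w_E(I)/Z$. Draw $y$ uniformly from $\rho_EF_I$.

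*Step 2.* Toss a coin to choose the lexicographically first or last point $v$ of $Q_y\cap F_I$. Let $K$ be its set of binding constraints.

*Step 3.* For this $E$ and $y$, count the pairs of a set of size at most $r$ and a coin outcome that yield $v$. Continue with probability equal to the reciprocal of this number.

*Step 4.* Output $F_K$ with probability $\operatorname{vol}_{d-k}(F_K)/\sum_{E'}w_{E'}(K)$.

Only subsets of $K$ need to be examined in Step 3, so Steps 2 and 3 require a bounded number of linear programs. By the Cauchy–Binet formula, the probability in Step 4 is $\|\mu\|_2/\|\mu\|_1$, where $\mu$ is the vector of $k\times k$ minors of the normals in $K$. It is thus computable and lies between $d^{-k/2}$ and $1$.

A given pair $(E,K)$ passes Step 3 with probability $w_E(K)/(2Z)$. Hence, the trial outputs $F_K$ with probability $\operatorname{vol}_{d-k}(F_K)/(2Z)$, which is proportional to its volume. By (7), the success probability is at least $2^{-k-1}d^{-k/2}$. It therefore suffices to implement a trial with error $O(\gamma)$, where $\gamma$ is a small multiple of $\epsilon d^{-k/2}$, and to make $O(d^{k/2}\log(1/\epsilon))$ independent trials.

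Dyer, Frieze and Kannan (1991) treat convex bodies given by a membership test and by inner and outer balls. They estimate the volume within a factor $1\pm\gamma$, and generate a point with error $\gamma$, in time polynomial in the input length, $1/\gamma$ and the logarithm of the inverse failure probability. For $\rho_EF_I$, linear programming decides full-dimensionality and supplies these data in polynomial time (Grötschel, Lovász and Schrijver 1988). The exponents are absolute. Polynomially many digits of $y$ suffice, since the combinatorial type of $Q_y$ changes only across at most $m^{k+1}$ hyperplanes.

It remains to draw $(E,I)$. Consider a table of independent estimates $\tilde w_E(I)$ that are all within a factor $1\pm\gamma$ with probability at least $1-\gamma$. An entry is computed only when first needed, and is then stored. The numbers
$$\hat w_E(I)=\min_{J\subseteq I}\tilde w_E(J)$$
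have the same accuracy and do not increase when $I$ grows.

For each $E$, put $\theta_i=\hat w_E(\emptyset)(1+\gamma)^{-i}$. Let $i^*=O(\gamma^{-1}\log(m/\gamma))$ be the first index with $\theta_{i^*}\le\gamma\theta_0/(m+1)^r$. The families
$$\mathcal D_{E,i}=\{I:|I|\le r,\ \hat w_E(I)\ge\theta_i\}\qquad(0\le i\le i^*)$$
satisfy the assumptions of Lemma 4. By telescoping,
$$\frac{\hat w_E(I)}{1+\gamma}-\theta_{i^*}\le\sum_{i=0}^{i^*}(\theta_i-\theta_{i+1})\,\mathbf 1\{I\in\mathcal D_{E,i}\}\le\hat w_E(I).$$
Summed over $E$ and $I$, the discrepancy between the middle expression and $w_E(I)$ is $O(\gamma Z)$.

We may therefore choose $(E,i)$ with probability proportional to $(\theta_i-\theta_{i+1})|\mathcal D_{E,i}|$, and then choose $I$ uniformly from $\mathcal D_{E,i}$. Lemma 4, applied with accuracy $\gamma/(d^k(i^*+1))$, implements both choices with total error $O(\gamma)$. Each membership test needs at most $2^r$ volume estimates. Since $r/4\le k/8$, the time bound follows. ∎

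Theorems 3 and 4 determine the order of growth of the exponent for explicit simple polytopes, under the stated hypothesis. They leave its leading constant open.
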